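# Convex Agreement at All-Reduce Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distributed applications, from robust learning to sensor fusion, need their participants to agree on a vector inside the convex hull of the honest participants' inputs. For $n$ peers with $L$-bit inputs in a fixed dimension $d$, this is possible exactly when fewer than $n/\max\{3,d+1\}$ peers are Byzantine. However, for $d\ge2$, the known protocols that reach this threshold send $\Omega(n^2L)$ bits, while the lower bound is $\Omega(nL)$. The best alternative has leading term $n^{1+o(1)}L$, gives up the exact threshold, and relies on cryptography. We close this gap for long rational inputs. Our protocol is deterministic and error-free, has optimal resilience, runs in $O(n)$ rounds, and sends $O(nL+n^4\log n)$ bits. If $d\ge 2$ and the input length is unknown, the same bounds hold with fewer than $n/(d+2)$ Byzantine peers, and we prove that this threshold is tight for such protocols.

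## 1 Introduction

Groups that compute together often have to merge their members' vectors into one. The vectors may be model updates, sensor readings, or price reports. When everyone is trusted, All-Reduce does this cheaply: the total traffic is proportional to the total size of the inputs.

With Byzantine participants, the mean is no longer safe. A natural replacement is *convex agreement* (Vaidya & Garg, 2013), where all honest peers must output the same point from the convex hull of their inputs. The classical solution broadcasts every input and applies a geometric rule locally. It has optimal resilience, but its traffic is $n$ times that of All-Reduce.

This overhead has been removed in one dimension (Ghinea et al., 2025) and reduced to $n^{o(1)}$ in higher dimensions, with a loss of resilience (Dufay et al., 2026). Both results need hash functions. For every $d\ge 2$, it remained open whether $O(nL)$ bits suffice for long inputs. At the optimal resilience, even $o(n^2L)$ was open.

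We answer both questions using an idea from secure distributed training. In the protocol of Gorbunov et al. (2022), each peer aggregates a $1/n$ part of the data, and the others check its answer through inner products of a residual with a common direction. Convex validity does not decompose over coordinates, so we partition the *precision* instead. Each aggregator handles a $1/n$ fraction of the digits, and the others check it along fixed directions.

The main results are these:

- We give a deterministic, error-free protocol for convex agreement with $t<n/\max\{3,d+1\}$ Byzantine peers, $O(n)$ rounds, and $O(nL+n^4\log n)$ bits. For $t=\Theta(n)$ and $L\ge n^3\log n$, it is optimal in resilience and asymptotically optimal in rounds and bits.
- Its core is a procedure that gives all peers the signs of polynomially many constant-degree polynomials of their inputs within the same bounds.
- For $d\ge2$ and unknown $L$, we show that $t<n/(d+2)$ is the exact threshold for deterministic error-free protocols whose cost is bounded in terms of the honest inputs.

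## 2 Related work

### 2.1 Agreement on long values

**Ordinary validity.** Byzantine agreement needs $t+1$ rounds (Fischer & Lynch, 1982) and, for $t=\Theta(n)$, $\Omega(nL)$ bits (Fitzi & Hirt, 2006). Convex agreement inherits both bounds. Liang & Vaidya (2011) reached $O(nL)$ bits without error for $L\ge n^6$, cutting the value into pieces so that a fault wastes only one piece. Chen (2021) obtained $O(nL+n^2\log n)$; see also Abraham et al. (2025). These protocols may output a default value when honest inputs differ.

**Convex validity.** The safe-area rule comes from Vaidya & Garg (2013) and Mendes & Herlihy (2013). Ghinea et al. (2025) search for a common prefix of integer inputs, which relies on the order of the line. Dufay et al. (2026) merge inputs through layers of committees built from extractors. The committees require slack in resilience, and the bounds on the intermediate lengths grow from layer to layer.

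### 2.2 Verifying untrusted computation

**Aggregation.** From Gorbunov et al. (2022) we take the overall design: a butterfly exchange, untrusted aggregators checked by projections of a residual, and removal of an accuser together with the accused. Their checks use shared randomness, hashes, and recomputation from public data, none of which is available here.

**Multi-party computation.** We use bivariate sharing (Ben-Or et al., 1988), packing (Franklin & Yung, 1992), player elimination (Hirt et al., 2000), and scaling by $n!$ to interpolate over the integers (as in Shoup, 2000). Letting each peer test its own linear combination appears in Beerliová-Trubíniová & Hirt (2008). Rotating leaders go back at least to Berman et al. (1989).

**Sketching.** Zhang & Kileel (2023) show that few random projections preserve norms on the image of a polynomial map. Lemma A.3 is a coarse, fault-tolerant statement of this kind, with a direct proof.

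## 3 Method

We consider $n$ peers in a synchronous complete network with authenticated channels. An omniscient, computationally unbounded adversary adaptively corrupts at most $t$ of them. The peers that are never corrupted are *honest*, and we count the bits they send. A protocol is *error-free* if it is correct in every execution. The dimension $d$ is fixed, and $O(\cdot)$ hides factors that depend on $d$ only.

Peer $i$ holds a rational point in homogeneous form:
$$x_i=(x_{i,0},\dots,x_{i,d})\in\mathbb Z^{d+1},\qquad x_{i,0}\ge1,\qquad v_i=(x_{i,1},\dots,x_{i,d})/x_{i,0}.$$
Its *length* is at most $L$ if all $|x_{i,c}|<2^L$. This covers every vector of integers, fixed-point numbers, or fractions written with $L$ bits. All honest peers must output the same point of $\operatorname{conv}\{v_i: i\text{ honest}\}$.

The presentation has three parts:

- Section 3.1 outlines the protocol.
- Section 3.2 states and discusses its guarantees.
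- Section 3.3 treats inputs of unknown length.

### 3.1 Butterfly convex agreement

The *safe area* is the intersection of the hulls of all sets of $n-t$ inputs. Each of its vertices is determined by $O(1)$ inputs, and we can afford to reveal that many. The difficulty is to find out which ones to reveal. This depends on the signs of $n^{O(1)}$ determinants $P_1,\dots,P_M$. They can have $\Theta(L)$ bits each, and our budget allows us to transmit only $O(n)$ numbers of that size.

The peers therefore maintain a short floating-point *guess* for the vector of determinants and improve it in $O(n)$ slots. In each slot, a leader gains $\Theta(L/n)$ bits of absolute precision. The other peers act as validators, each testing the rescaled residual of the new guess along $O(1)$ directions.

> **Algorithm 1: Butterfly convex agreement (informal)**
>
> 1. Every peer sends a coded $O(1/n)$ part of its input to every other peer.
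> 2. The peers cross-check these parts and remove disjoint groups involved in conflicts. If fewer than half survive, the survivors recurse and then go to step 5.
> 3. In each of $O(n)$ slots, the leader reads $O(n)$ projections of the current residual and proposes a finer guess. The validators read projections of the new residual and vote.
> 4. The final guess gives all signs. The survivors reveal $O(1)$ inputs that determine a safe point.
> 5. The survivors pass this point to the removed peers.

The formal description is in Appendix A.

### 3.2 Complexity analysis

**Theorem 3.1.** *Let $d\ge1$ and $t<n/\max\{3,d+1\}$, and let a bound $L$ on the honest input lengths be known. Then there is a deterministic, error-free protocol for convex agreement with $O(n)$ rounds and $O(nL+n^4\log n)$ bits.*

**Table 1.** Synchronous convex agreement. Here $\kappa$ is a security parameter and $\varepsilon>0$ is a constant.

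| Work | Dimension | Resilience | Bits | Error-free |
|---|---|---|---|---|
| Vaidya & Garg (2013) with Chen (2021) | $d\ge1$ | $t<n/\max\{3,d+1\}$ | $O(n^2L+n^3\log n)$ | yes |
| Ghinea et al. (2025) | $d=1$ | $t<n/3$ | $O(nL+\kappa n^2\log^2n)$ | no |
| Dufay et al. (2026) | $d\ge2$ | $t<n/(d+1+\varepsilon)$ | $O(n^{1+o(1)}L+\kappa n^2\log^{1+o(1)}n)$ | no |
| **This work** | $d\ge1$ | $t<n/\max\{3,d+1\}$ | $O(nL+n^4\log n)$ | yes |

**Discussion of the bounds.** For long inputs, Theorem 3.1 removes the factor $n^{o(1)}$, the slack $\varepsilon$, and the cryptographic assumption of Dufay et al. (2026), and keeps their $O(n)$ rounds. For $d=1$, it removes the hash function from Ghinea et al. (2025).

The result has three limitations. Its additive term is larger, so the earlier protocols remain preferable for short inputs. Its local computation uses exhaustive search and is not polynomial. Finally, it uses the arithmetic representation of the inputs, whereas Dufay et al. also cover arbitrary encodings and abstract convexity spaces.

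**Why the protocol works.** The determinant vector depends on only $O(n)$ variables. Hence a guess has a short description, and $O(n)$ fixed directions expose every large residual, whatever the inputs are. A residual that passed the previous check is already bounded, so a window of about $L/n$ digits suffices to read each projection. Our encoding lets every peer compute its share of this window locally. A slot thus costs $O(L)$ bits for long inputs, and a Byzantine leader can waste only its own slot.

### 3.3 Inputs of unknown length

Without a known bound, Byzantine peers can submit very long inputs to inflate the honest traffic. Dufay et al. (2026) handle this for $t<n/(d+2+\varepsilon)$. We remove $\varepsilon$ and show that the remaining loss is necessary for deterministic error-free protocols.

**Theorem 3.2.** *Let $d\ge2$, and let $L$ be the largest honest input length, unknown to the peers.*

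*(a) If $t<n/(d+2)$, there is a deterministic, error-free protocol for convex agreement with $O(n)$ rounds and $O(nL+n^4\log n)$ bits.*

*(b) If $d+2\le n\le(d+2)t$, no deterministic, error-free protocol has both its rounds and its bits bounded by a function of $n$ and $L$.*

The proof is in Appendix B.

## 4 Conclusion

For long rational inputs in any fixed dimension, convex validity costs only a constant factor more communication than ordinary Byzantine agreement, even at the optimal resilience and without cryptography. It remains open to reduce the additive term, to make the local computation polynomial, and to obtain the same bound in abstract convexity spaces.

# Appendix

## A Formal protocol and proofs

### A.1 Preliminaries

Besides the theorems of Helly and Carathéodory, we use three known results. The first two concern deterministic, error-free protocols with $t<n/3$.

- **Broadcast** (Chen, 2021). A sender can distribute $\ell$ bits in $O(n)$ rounds with $O(n\ell+n^2\log n)$ bits. All honest peers output the same string, which is the sender's string if the sender is honest.
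- **Gradecast** (Feldman & Micali, 1997). In three rounds and with $O(n^2\ell)$ bits, each peer obtains an $\ell$-bit string and a grade in $\{0,1,2\}$. An honest sender's string is obtained by all honest peers with grade 2. If some honest peer obtains a string with grade 2, then all honest peers obtain it with grade at least 1.
- **Sign patterns** (Warren, 1968; see Alon, 1995). Any $s\ge1$ real polynomials of degree at most $k$ in $N$ variables realize at most $(22ks)^N$ sign vectors in $\{-,0,+\}^s$.

A single peer outputs its own input, so assume $n\ge2$. Missing or malformed numerical messages are read as zero. Logarithms are binary, and $\|\cdot\|$ is the maximum norm.

Put $k=(d+1)^2$ and $N=(d+1)n$. Section A.6 defines *test polynomials* $P=(P_1,\dots,P_M)$ in the $N$ input variables. Each has degree at most $k$ and $O(1)$ terms with integer coefficients of size $O(1)$. We fix $M=n^{O(1)}$ in advance and pad the list with zeros. Set
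$$A=66kM^3,\qquad K=MA,\qquad \Gamma=5K,\qquad q=\lceil\log(4\Gamma)\rceil,\qquad \rho=48(d+1)+6,$$
$$m=\Big\lfloor\frac{n}{6(k+1)}\Big\rfloor+1,\qquad B=\lceil L/m^2\rceil+\lceil Cn\log n\rceil,\qquad W=mB.$$
The constant $C=C(d)$ is chosen so that
$$2^B\ge\max\{(n+1)^n,\ (N+1)m^2,\ 3K\Gamma\}.\tag{1}$$
Since $m=\Theta(n)$, we have
$$n^3B=O(nL+n^4\log n).\tag{2}$$

For a dyadic rational $y$, write $|y|=\sum_{s\in\mathbb Z}y_s2^{sB}$ with finitely many nonzero digits $0\le y_s<2^B$. Define
$$\operatorname{Enc}(y)(z,u)=\operatorname{sign}(y)\sum_{b\in\mathbb Z}\sum_{a=0}^{m-1}y_{a+mb}\,z^au^b .$$
Then $\operatorname{Enc}(y)(2^B,2^W)=y$. For an integer with $|y|<2^L$, this is a polynomial of degree less than $m$ in each variable.

### A.2 Sharing the inputs

> **Algorithm 2: ButterflyShare**
>
> 1. For each coordinate $c$, dealer $i$ forms $X=\operatorname{Enc}(x_{i,c})$. It sends peer $j$ the row $R_j(u)=X(j,u)$ and the column $C_j(z)=X(z,j)$. These are well formed if they have degree less than $m$ and integer coefficients of absolute value at most $2^{2B}$.
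> 2. For every dealer and coordinate, peer $j$ sends $R_j(j')$ to each peer $j'$, including itself. Peer $j'$ compares it with $C_{j'}(j)$.
> 3. Each peer $j'$ broadcasts the $n\times n$ table of pairs $(i,j)$ for which a comparison failed. Every reported pair gives a *conflict* $\{i,j,j'\}$.
> 4. All peers greedily choose, in a fixed order, a maximal family of disjoint conflicts and remove its members. Let $e$ be the number of chosen conflicts and $S$ the set of survivors. Put $\nu=|S|$ and $\tau=t-e$.

**Lemma A.1.** *Algorithm 2 takes $O(n)$ rounds and $O(n^3B)$ bits. At most $\tau$ survivors are Byzantine, and $\nu>\max\{3,d+1\}\,\tau$. If $\nu\ge n/2$, then for each $i\in S$ and each $c$ there is $Y_{i,c}\in\mathbb Z[z,u]$ with these properties:*

1. *It has degree less than $m$ in each variable and coefficients of absolute value at most $2^{4B}$.*
2. *Every honest survivor $j$ knows $Y_{i,c}(j,u)$.*
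3. *If $i$ is honest, then $Y_{i,c}=n!\operatorname{Enc}(x_{i,c})$.*

*Proof.* Steps 1 and 2 send $O(n^3)$ integers of $O(B)$ bits. The parallel broadcasts cost $O(n^4)$ bits.

An honest dealer's rows and columns have coefficients bounded by $n^m2^B\le2^{2B}$, so they are well formed. Hence every conflict contains a Byzantine peer. With $\omega=\max\{3,d+1\}$, we get $\nu\ge n-3e>\omega t-3e\ge\omega\tau$.

Let $\nu\ge n/2$, and let $H$ be the set of honest survivors. Then $|H|>2\nu/3\ge n/3$, so $|H|\ge m$. Fix $i\in S$ and $c$. By maximality of the family, $R_j(j')=C_{j'}(j)$ for all $j,j'\in H$.

Choose $H_0\subseteq H$ of size $m$, with Lagrange basis $\ell_j(z)$, and put $X'=\sum_{j\in H_0}\ell_j(z)R_j(u)$. For $j'\in H$, the polynomials $X'(z,j')$ and $C_{j'}(z)$ agree on $H_0$, so they are equal. For $j\in H$, the polynomials $X'(j,u)$ and $R_j(u)$ therefore agree on $H$, so they are equal too. For an honest dealer, $X'=X$.

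Set $Y_{i,c}=n!X'$. The denominator of $\ell_j$ divides $(j-1)!(n-j)!$ and hence $n!$. So the coefficients of $Y_{i,c}$ are integers. By (1), they are bounded by $n!\,m(n+1)^{m-1}2^{2B}\le2^{4B}$. ∎

In Sections A.3–A.6, we assume $\nu\ge n/2$, and only the survivors take part. Put $Y_{i,c}=0$ for $i\notin S$. Define the *committed input* by $x^*_{i,c}=Y_{i,c}(2^B,2^W)$. It belongs to the finite set
$$\mathcal D=\{x\in\mathbb Z^N:\|x\|\le2^{(m^2+4)B}\}.$$
For an honest survivor, $x_i^*=n!\,x_i$, which represents the same point $v_i$.

### A.3 Reading a window of digits

**Lemma A.2.** *Suppose that all honest survivors know a polynomial $f$ of degree at most $k$ with dyadic rational coefficients, and a receiver. In one round, with $O(B)$ bits per sender, they can give the receiver an estimate of $f(x^*)$. If $|f(x^*)|\le2^{2W}$, its error is at most 1.*

We call this *reading* $f$. The cost does not depend on the coefficients of $f$.

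*Proof.* Write $f=\sum_\mu f_\mu x^\mu$, and define
$$F(z,u)=\sum_\mu\operatorname{Enc}(f_\mu)\,Y^\mu=\sum_{b\in\mathbb Z}F_b(z)u^b .$$
Then $F_b\in\mathbb Z[z]$ and $f(x^*)=\sum_bF_b(2^B)2^{bW}$. An honest survivor $j$ can compute every $F_b(j)$ from its rows. Moreover,
$$\deg F_b\le(k+1)(m-1)\le n/6\le\nu/3<\nu-2\tau.\tag{3}$$

There are at most $(N+1)^k$ monomials, and the absolute coefficients of each $Y_{i,c}$ sum to at most $m^22^{4B}$. By (1), the coefficients of $F$ are bounded by
$$(N+1)^k\,2^B\,(m^22^{4B})^k\le2^{(5k+1)B}.$$
It follows that $|F_b(j)|\le2^{(5k+2)B}$ and
$$|F_b(2^B)|\le2^{(5k+1)B+(k+1)(m-1)B+1}\le2^{(5k+2)W}.\tag{4}$$

Survivor $j$ sends $F_b(j)$ for $-(5k+2)\le b\le2$. By (3), the receiver can correct $\tau$ errors and recover these polynomials $F_b$. It sums $F_b(2^B)2^{bW}$ over this range and reduces the sum modulo $2^{3W}$ into $[-2^{3W-1},2^{3W-1})$.

The omitted terms with $b\ge3$ are integer multiples of $2^{3W}$. By (4), those with $b\le-(5k+3)$ have total absolute value at most 1. The claim follows because $2^{2W}+1<2^{3W-1}$. ∎

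### A.4 Directions for the validators

Let $E:\mathbb R^{N'}\to\mathbb R^M$ be a polynomial map. Suppose that each survivor $j$ has directions $g_{j,1},\dots,g_{j,\rho}\in\{1,\dots,A\}^M$. Call $j$ *blind at* $\xi$ if
$$\max_l|\langle g_{j,l},E(\xi)\rangle|<\|E(\xi)\|.$$
In the other direction, we always have $|\langle g_{j,l},E(\xi)\rangle|\le K\|E(\xi)\|$.

**Lemma A.3.** *If $E$ has degree at most $k$ and $N'\le2N$, there are directions such that, at every $\xi$, fewer than $\nu/3$ survivors are blind.*

*Proof.* Nobody is blind if $E(\xi)=0$. Otherwise, let $i_0$ be the first index maximizing $|E_i(\xi)|$. Put $y=E(\xi)/E_{i_0}(\xi)$ and $\tilde y=\lfloor Ky\rfloor/K$, so that $\tilde y_{i_0}=1$.

Both $i_0$ and $\tilde y$ are determined by the signs at $\xi$ of the polynomials $KE_i-aE_{i'}$ with integer $|a|\le K$. There are at most $3M^3A$ of these. By the sign-pattern bound, the number of possible vectors $\tilde y$ is at most
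$$(66kM^3A)^{2N}=A^{4N}\le A^{8(d+1)\nu}.$$

For any direction $g$, we have $|\langle g,y-\tilde y\rangle|\le1$. So $|\langle g,\tilde y\rangle|\ge2$ implies $|\langle g,E(\xi)\rangle|\ge\|E(\xi)\|$. Say that $g$ *fails* on $\tilde y$ if $|\langle g,\tilde y\rangle|<2$.

Draw all directions independently and uniformly. Given the other coordinates of $g$, at most four values of $g_{i_0}$ make it fail. Hence it fails with probability at most $4/A\le A^{-1/2}$. The probability that, for some $\tilde y$, all directions of at least $\nu/3$ survivors fail is at most
$$A^{8(d+1)\nu}\cdot2^\nu\cdot A^{-\rho\nu/6}=(2/A)^\nu<1 .\qquad∎$$

We need this property only on $\mathcal D$ or $\mathcal D^2$. The *directions for $E$* are the lexicographically first family that has it on the relevant finite set. Every peer can find them without communication.

### A.5 Learning all signs

For an integer $y\ne0$, let $\operatorname{ulp}(y)=2^{\lfloor\log|y|\rfloor-q}$. Let $\operatorname{fl}(y)$ be $y$ rounded toward zero to a multiple of $\operatorname{ulp}(y)$. Set $\operatorname{ulp}(0)=\operatorname{fl}(0)=0$. Then $\operatorname{fl}(y)$ is an integer, and
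$$|y-\operatorname{fl}(y)|\le\operatorname{ulp}(y)=\operatorname{ulp}(\operatorname{fl}(y)),\qquad 2^{-q-1}|y|\le\operatorname{ulp}(y)\le2^{-q}|y|.\tag{5}$$

Since $(m^2+4)B\le5mW$, we can fix $T=O(n)$ with $\|P(x)\|\le2^{TW}$ on $\mathcal D$. The set of *guesses* is
$$\Pi=\{\operatorname{fl}(P(x)):x\in\mathcal D\}\cup\{0\},$$
where rounding is coordinatewise. A *state* is a pair $\sigma=(r,\pi)$ with *level* $r\in\{-1,\dots,T\}$ and $\pi\in\Pi$. Its weights and residual map are
$$w_i^\sigma=\max\{2^{rW},\operatorname{ulp}(\pi_i)\},\qquad E_i^\sigma(x)=\frac{P_i(x)-\pi_i}{w_i^\sigma}.$$
The weights are powers of two, so $E^\sigma$ has dyadic coefficients.

Call $\sigma$ *valid* if $\|E^\sigma(x^*)\|\le\Gamma$. The initial state $\sigma_0=(T,0)$ is valid. Call a state $\sigma'=(r-1,\pi')$ a *successor* of $\sigma$ if $|\pi_i'-\pi_i|\le2\Gamma w_i^\sigma$ for all $i$. Any peer can test this relation locally.

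**Lemma A.4.**

1. *A state can be described with $O(n\log(nL))$ bits.*
2. *If $\sigma'$ is a successor of $\sigma$, then $w_i^\sigma\le2^Ww_i^{\sigma'}$. If also $\sigma$ is valid, then $\|E^{\sigma'}(x^*)\|\le3\Gamma2^W$.*
3. *If $(-1,\pi)$ is valid, then $\operatorname{sign}\pi_i=\operatorname{sign}P_i(x^*)$ for all $i$.*

*Proof.* (1) Let $\Phi$ be the set of values of $\operatorname{fl}$ on the integers in $[-2^{TW},2^{TW}]$. It has $O(TW2^q)$ elements. The signs of $P_i(x)-\phi$ for $\phi\in\Phi$ determine $\operatorname{fl}(P(x))$. Hence $|\Pi|\le1+(22kM|\Phi|)^N$. A guess is described by its index in $\Pi$, which has $O(n\log(nL))$ bits.

(2) The first claim is immediate if $w_i^\sigma=2^{rW}$. Otherwise, $w_i^\sigma=\operatorname{ulp}(\pi_i)$, and
$$|\pi_i'-\pi_i|\le2\Gamma2^{-q}|\pi_i|\le|\pi_i|/2 .$$
So $\operatorname{ulp}(\pi_i')\ge\operatorname{ulp}(\pi_i)/2$, which gives the first claim. For valid $\sigma$, we then have $|P_i(x^*)-\pi_i'|\le3\Gamma w_i^\sigma\le3\Gamma2^Ww_i^{\sigma'}$.

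(3) If the $i$-th weight is $2^{-W}$, the integers $P_i(x^*)$ and $\pi_i$ differ by at most $\Gamma2^{-W}<1$, so they are equal. Otherwise, $\pi_i\ne0$, and they differ by at most $\Gamma2^{-q}|\pi_i|<|\pi_i|$. ∎

Each survivor keeps two sets of states, $\mathrm{Firm}\subseteq\mathrm{Known}$, both initially $\{\sigma_0\}$. The survivors lead slots in cyclic order, for $\nu\lceil(T+1)/(\nu-\tau)\rceil=O(n)$ slots. At least $T+1$ of these slots have an honest leader.

> **Algorithm 3: One refinement slot**
>
> 1. The leader sends everyone a state $\sigma=(r,\pi)$ of lowest level in its set Firm. If $r=-1$, it makes no proposal in this slot.
> 2. Each peer answers for the state it received. The leader reads $2^W\langle g,E^\sigma\rangle$ for all $\rho\nu$ directions $g$ for the map $(x,x')\mapsto E^\sigma(x)-E^\sigma(x')$.
> 3. The leader finds $x'\in\mathcal D$ at which all these polynomials are within 1 of its estimates. It sets $\sigma'=(r-1,\operatorname{fl}(P(x')))$ and gradecasts $(\sigma,\sigma')$.
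> 4. Each peer that obtains a pair of states $(\sigma,\sigma')$ with grade at least 1 sends every $j$ the messages for reading $\langle g_{j,l},E^{\sigma'}\rangle$, $l=1,\dots,\rho$. Here $g_{j,l}$ are the directions for $E^{\sigma'}$.
> 5. Peer $j$ sends YES to everyone if its grade is 2, $\sigma$ is in its set Known, $\sigma'$ is a successor of $\sigma$, and its $\rho$ estimates have absolute value at most $3K+1$.
> 6. A peer that receives YES from $\nu-\tau$ survivors sends READY to everyone.
> 7. A peer that receives READY from $\tau+1$ survivors adds $\sigma'$ to Known. If it receives READY from $\nu-\tau$ survivors, it also adds $\sigma'$ to Firm.

**Lemma A.5.** *If an honest leader starts from a valid state $\sigma$ of level $r\ge0$, then step 3 succeeds, $\sigma'$ is a successor of $\sigma$, and $\|E^{\sigma'}(x^*)\|\le3$.*

*Proof.* The values read in step 2 are bounded by $2^WK\Gamma\le2^{2W}$. By Lemma A.2, $x^*$ is a possible choice in step 3. Any choice $x'$ satisfies
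$$|\langle g,E^\sigma(x')-E^\sigma(x^*)\rangle|\le2^{1-W}$$
for all directions used. Some survivor is not blind at $(x',x^*)$, so
$$|P_i(x')-P_i(x^*)|\le2^{1-W}w_i^\sigma\quad\text{for all }i.\tag{6}$$

Write $y=P_i(x')$ and $w=w_i^\sigma$. Validity and (6) give $|y-\pi_i|\le(\Gamma+1)w$. By (5),
$$\operatorname{ulp}(y)\le2^{-q}|\pi_i|+2^{-q}(\Gamma+1)w\le3w .$$
Thus $|\operatorname{fl}(y)-\pi_i|\le(\Gamma+4)w\le2\Gamma w$, and $\sigma'$ is a successor. Finally, (5), (6), and Lemma A.4(2) give
$$|P_i(x^*)-\operatorname{fl}(y)|\le2^{1-W}w+\operatorname{ulp}(\operatorname{fl}(y))\le3w_i^{\sigma'}.\qquad∎$$

**Lemma A.6.** *After the last slot, every honest survivor knows the signs of all $P_i(x^*)$. The slots take $O(n)$ rounds and $O(nL+n^4\log n)$ bits.*

*Proof.* We show by induction that two invariants hold between slots:

- (I1) Every state in an honest peer's set Known is valid.
- (I2) Every state in an honest peer's set Firm is in every honest peer's set Known.

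Suppose an honest peer receives $\tau+1$ READY messages. Then some honest peer received $\nu-\tau$ YES messages, so at least $\nu-2\tau>\nu/3$ honest peers sent YES. They had grade 2. Therefore all honest survivors hold the same pair $(\sigma,\sigma')$, and all of them performed step 4 for it.

By Lemma A.3, one of the honest YES voters, say $j$, is not blind at $x^*$ for $E^{\sigma'}$. Its checks and (I1) show that $\sigma$ is valid and $\sigma'$ is its successor. By Lemma A.4(2) and (1), the values that $j$ read are bounded by $3K\Gamma2^W\le2^{2W}$. Its estimates thus have error at most 1, and
$$\|E^{\sigma'}(x^*)\|\le\max_l|\langle g_{j,l},E^{\sigma'}(x^*)\rangle|\le3K+2\le\Gamma .$$
This proves (I1).

If an honest peer receives $\nu-\tau$ READY messages, at least $\nu-2\tau\ge\tau+1$ of them come from honest peers and reach everyone. This proves (I2).

Now consider a slot with an honest leader, whose lowest firm state has level $r$. By the invariants, this state is valid and known to all honest survivors. If $r=-1$, they already know a valid state of level $-1$. Otherwise, Lemmas A.5 and A.2 show that all of them send YES, and so all add a state of level $r-1$ to Firm.

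The sets never shrink, so the next honest leader starts from level at most $r-1$. After $T+1$ slots with honest leaders, every honest survivor knows a valid state of level $-1$. These states may differ, but by Lemma A.4(3) they all give the true signs.

A slot takes $O(1)$ rounds. Whatever the leader does, each honest peer takes part in at most $2\rho\nu$ reads, for $O(n^2B)$ bits in total. The gradecast and the other messages cost $O(n^3\log(nL))$ bits. By (2), all slots cost $O(nL+n^4\log n+n^4\log L)$ bits. The last term is $O(n^4\log n)$ if $L\le n^6$. Otherwise it is at most $n\sqrt L\log L=O(nL)$. ∎

### A.6 From signs to a safe point

Let $I=(I_1,\dots,I_s)$, with $1\le s\le d+1$, be a tuple of nonempty subsets of $S$, each of size at most $d+1$. Let $\Sigma(I)$ be the following linear system in unknowns $\lambda_{a,i}$, $i\in I_a$:
$$\sum_{i\in I_1}\lambda_{1,i}\,x_{i,0}=1,\qquad \sum_{i\in I_a}\lambda_{a,i}\,x_i=\sum_{i\in I_1}\lambda_{1,i}\,x_i\quad(a=2,\dots,s).$$

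The test polynomials are the variables $x_{i,0}$ for $i\in S$, together with all minors of the augmented matrices of these systems. Each matrix has at most $k$ rows, and each entry is $0$, $1$, or a variable up to sign. So the requirements of Section A.1 hold.

From now on, the systems are evaluated at $x^*$. The signs of the minors determine the rank of every submatrix. They also determine whether a nonnegative solution exists. Indeed, if one exists, then one is supported on linearly independent columns, and Cramer's rule gives the signs of its entries.

Let $S^+=\{i\in S:x^*_{i,0}>0\}$. For $U\subseteq S^+$, write $v^*_U$ for the points represented by $x_i^*$, $i\in U$. Let $h$ be a commonly known lower bound on the number of honest peers in $S^+$, satisfying
$$(d+1)(|S^+|-h)<|S^+|.\tag{7}$$

A *certificate* is a tuple $I$ of at most $d$ nonempty subsets of $S^+$, each of size at most $d+1$, such that:

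- the coefficient matrix of $\Sigma(I)$ has full column rank;
- every $U\subseteq S^+$ of size $h$ has a nonempty subset $J$, with $|J|\le d+1$, for which $\Sigma(I,J)$ has a nonnegative solution.

The signs of the test polynomials determine which tuples are certificates.

**Lemma A.7.** *A certificate exists. For any certificate $I$, the system $\Sigma(I)$ has a unique solution. The point $p$ defined by $(1,p)=\sum_{i\in I_1}\lambda_{1,i}x_i^*$ lies in the convex hull of the honest inputs.*

*Proof.* Let $I$ be a certificate, and take a set $U\subseteq S^+$ of $h$ honest peers. The corresponding nonnegative solution of $\Sigma(I,J)$ restricts to a solution of $\Sigma(I)$, which is unique by the rank condition. It expresses $(1,p)$ as $\sum_{i\in J}\lambda_ix_i^*$ with $\lambda_i\ge0$. The numbers $\lambda_ix^*_{i,0}$ are then convex weights that express $p$ through honest inputs.

For existence, let $Q=\bigcap_{|U|=h}\operatorname{conv}v_U^*$. By (7), any $d+1$ of the sets $U$ share an element. By Helly's theorem, the compact convex set $Q$ is nonempty. Let $p$ be an extreme point of $Q$.

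For each $U$, choose a minimal $J_U\subseteq U$ with $p\in\operatorname{conv}v^*_{J_U}$. These points are affinely independent, so $|J_U|\le d+1$, and $p$ lies in the relative interior of their hull.

The affine hulls of the sets $v^*_{J_U}$ meet only in $p$. Otherwise, a short segment centered at $p$ would lie in all the convex hulls, and hence in $Q$. Select affine hulls one at a time so that each lowers the dimension of the intersection. At most $d$ of them already meet only in $p$. Let $I$ consist of their index sets.

Any real solution of $\Sigma(I)$ represents a point in all the selected affine hulls, which must be $p$. Affine independence then determines the unknowns. So the system has exactly one solution and full column rank. Dividing the barycentric coordinates of $p$ by the numbers $x^*_{i,0}$ gives a nonnegative solution of every $\Sigma(I,J_U)$. ∎

### A.7 Proof of Theorem 3.1

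The peers first run Algorithm 2.

**Case $\nu\ge n/2$.** The survivors run the refinement slots and learn all signs. Every honest survivor is in $S^+$, so we may take $h=\nu-\tau$. With $\zeta=\nu-|S^+|$, condition (7) reads $(d+1)(\tau-\zeta)<\nu-\zeta$, which follows from Lemma A.1.

All honest survivors choose the same first certificate $I$. For the $O(1)$ indices $i$ occurring in $I$ and all $c$, survivor $j$ sends $Y_{i,c}(j,u)$ to all survivors. This costs $O(n^2mB)=O(n^3B)$ bits. Since $m-1<\nu-2\tau$, they can decode the coefficient of each power of $u$ and recover these vectors $x_i^*$. They then compute the point $p$ of Lemma A.7. By Cramer's rule, it has $O(m^2B)$ bits.

**Case $\nu<n/2$.** The survivors run the whole protocol recursively, with their own inputs and parameters $(\nu,\tau)$. Lemma A.1 gives the required resilience. By induction, they agree on a point $p$ in the hull of the honest survivors' inputs. The removed peers know $\nu$ and wait for a fixed bound of $O(\nu)$ rounds, to which the recursive call is padded.

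**Delivering the output.** In both cases, $p$ has $\ell=O(L+n^3\log n)$ bits, because a recursive output is passed on unchanged. The survivors encode it with a Reed–Solomon code of length $\nu$ and dimension $\nu-2\tau>\nu/3$. Each survivor sends its symbol, of $O(\ell/\nu+\log n)$ bits, to every removed peer. The code corrects $\tau$ errors, so all honest peers output $p$.

Apart from the recursive call, the protocol uses $O(n)$ rounds and $O(nL+n^4\log n)$ bits. Each call has fewer than half as many peers as its parent. Summing the geometric series proves the theorem. ∎

## B Inputs of unknown length: proofs

### B.1 Proof of Theorem 3.2(a)

As in Dufay et al. (2026), the peers first estimate the length and then run the protocol for a known bound. For the estimate, we use a leader-based procedure in the style of Stolz & Wattenhofer (2015). Note that $n>4t$.

**Agreeing on a bound.** Let $L_0$ be the $(t+1)$-th largest honest length. Each peer sends its length to everyone and adopts the $(t+1)$-th largest value it receives. This value lies in $[L_0,L]$.

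The peers then run $t+1$ phases with distinct leaders. In each phase, they exchange their values. Each peer forms the interval between the $(t+1)$-th smallest and the $(t+1)$-th largest value it received. The leader announces the $(2t+1)$-th smallest value it received. Each peer adopts the point of its interval closest to the announcement.

Let $a_1\le\dots\le a_s$ be the honest values at the start of a phase, where $s\ge3t+1$. Every honest interval lies in $[a_1,a_s]$ and contains $[a_{t+1},a_{s-t}]$. An honest leader announces a value in $[a_{t+1},a_{2t+1}]$, so all honest peers adopt it. Once they agree, their intervals are single points, and the agreement persists.

The peers thus obtain a common integer $\hat L\in[L_0,L]$. This takes $O(n)$ rounds and $O(n^3\log(2L))$ bits, which is within the claimed bound.

**Running the protocol.** The peers run the protocol of Appendix A with bound $\hat L$. An honest peer whose input is longer than $\hat L$ *abstains*: it shares the zero vector of $\mathbb Z^{d+1}$ and otherwise follows the protocol. At most $t_0:=t$ honest peers abstain. None of them belongs to $S^+$, and Lemmas A.1–A.6 are unaffected.

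We keep $t_0$ fixed through the recursion. Initially, $n>(d+1)t+t_0$. Since $d+1\ge3$, elimination preserves this inequality:
$$\nu>(d+1)\tau+t_0 .$$
In particular, the recursion can reach a single peer only if $t_0=0$, in which case nobody abstains.

In Section A.6, take $h=\max\{|S^+|-\tau,\ \nu-\tau-t_0\}$. Both terms are lower bounds on the number of honest peers in $S^+$. It remains to check (7). Put $\zeta=\nu-|S^+|$.

- If $\zeta\le t_0$, then $(d+1)(|S^+|-h)\le(d+1)\tau<\nu-t_0\le|S^+|$.
- If $\zeta>t_0$, then $(d+1)(|S^+|-h)\le(d+1)(\tau+t_0-\zeta)\le(d+1)\tau+t_0-\zeta<|S^+|$.

The rest of the proof of Theorem 3.1 applies, and $\hat L\le L$ gives the stated cost. ∎

### B.2 Proof of Theorem 3.2(b)

Suppose such a protocol exists. Split the peers into $d+2$ nonempty groups of size at most $t$. Give the first $d+1$ groups the inputs $0,e_1,\dots,e_d$, where $e_c$ are the standard basis vectors. Give the last group $Z$ the input $y=(s,1,\dots,1)$ for a positive integer $s$. Let $\mathcal E_s$ be the execution in which everyone follows the protocol, and let $p$ be its output.

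Any one group could be Byzantine while following the protocol. So $p$ lies in the hull of the inputs with any one group omitted. This gives three constraints:

- Omitting $y$ gives $\sum_cp_c\le1$.
- Omitting $0$ gives $\sum_cp_c\ge1$.
- Omitting $e_c$ gives $p_c/y_c\le p_{c'}/y_{c'}$ for all $c'$.

The last constraint holds for every $c$, so all these ratios are equal. Hence $p=y/(s+d-1)$. Since $d\ge2$, different values of $s$ give different outputs.

Now view $\mathcal E_s$ as an execution in which $Z$ is Byzantine. The honest inputs then have length 1. So the number of rounds, and the number of bits sent by peers outside $Z$, are bounded independently of $s$. There are therefore $s\ne s'$ for which all messages sent by peers outside $Z$ coincide in $\mathcal E_s$ and $\mathcal E_{s'}$, including their rounds and recipients.

Corrupt $Z$ and choose a peer $j\notin Z$. Let $Z$ send $j$ its messages from $\mathcal E_s$, and send all other honest peers their messages from $\mathcal E_{s'}$. By induction on the rounds, $j$ has the same view as in $\mathcal E_s$, and every other honest peer has the same view as in $\mathcal E_{s'}$. Their outputs differ, which contradicts agreement. ∎
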